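# Exponential Lower Bounds for Randomized Quaternion Tensor UTV Decomposition When the Transform May Depend on the Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized quaternion tensor UTV decomposition CoR-QTURV applies one test matrix with $l$ columns to all $T$ frontal slices. Its error bounds concern a transform fixed in advance. This paper studies how far they can be extended to all unitary transforms at once. Let $K$ be the target rank and $p$ the power parameter, with $K,T\ge2$, and put
$$s=l-K-T+2,\qquad q=\max(1,2p),\qquad D=\binom{K+T-2}{K-1}.$$
For $s\le0$, the worst-case ratio to the truncated tensor SVD error is unbounded. For $s\ge1$ and any fixed $\theta\in(0,1)$, every data-independent distribution of test matrices loses a factor $D^{(1-\theta)/(qs)}/\mathrm{poly}(l)$ on some tensor, with probability at least $0.9$. This is proved for real tensors, and for quaternion tensors with $K/T$ sufficiently large or small. In the remaining quaternion cases, a quarter of this exponent is obtained. Finally, Gaussian test matrices lose at most $D^{1/(qs)}\mathrm{poly}(l,q)$ on every tensor, with the same probability and whatever the size of the slices.

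## 1. Introduction

Quaternion matrices and tensors represent color images and videos without separating the color channels. Their low-rank approximation rests on the quaternion SVD and on its transform-based tensor version, the TQt-SVD of Miao and Kou [2]. Both are expensive, and randomization reduces their cost.

The randomized SVD was analyzed in [3]. It was extended to quaternion matrices in [4], to UTV decompositions in [5] and to the t-product in [6]. Sharp bounds for a single matrix are given in [7]. Yang, Miao, Jiang, Zhang and Kou [1] introduced the quaternion tensor algorithm CoR-QTURV and studied its error for a given transform.

Their algorithm leaves the transform free, and it uses the same test matrix $\Omega$ for every slice. The transform multiplies from the left and $\Omega$ from the right, so the two commute even over the quaternions. One sketch of the data therefore contains the sketches for all transforms. Since transforms can be optimized [8], one would like an error bound that stays valid when the transform is chosen after sketching.

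The closest earlier work is that of Kressner and Lam [9], who apply one test matrix to a parameter-dependent matrix. They bound the mean-square error over the parameters. Their uniform bound covers a single Lipschitz parameter and has an additive term. Zhang and Kileel [10] embed the image of a degree-$d$ polynomial map in $n$ variables using $O(n\log(nd))$ samples. Neither result describes the loss when $l$ is near $K+T$, and we know of no earlier lower bound on its growth.

This paper contributes the following, for $K,T\ge2$ and $s\ge1$.

- **Lower bounds.** Hard tensors are constructed for every distribution of $\Omega$ and every $p$ (Theorem 4.1). For $p=0$, choosing $\Omega$ with full knowledge of the tensor only replaces $s$ by $s+1$ in these bounds.
- **An upper bound.** For Gaussian $\Omega$, the loss is at most $D^{1/(qs)}$ times a polynomial in $l$, $q$ and the reciprocal failure probability (Theorem 4.4).
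- **The exponent.** The exponents match for real tensors, and for quaternion tensors with $K/T\to0$ or $\infty$. Otherwise they are within a factor of four (Corollary 4.5).

For example, take real data with $K=T$, $l=2K-1$ and $p=0$. For each fixed transform, the root-mean-square ratio is at most $\sqrt2+o(1)$ [3, 9]. A guarantee for all transforms costs $4^K$, up to polynomial factors.

Section 2 fixes notation. Section 3 constructs the tensors, and Section 4 proves the bounds. Examples and conclusions follow in Sections 5 and 6. Two probabilistic propositions are proved in the appendices.

## 2. Notations and preliminaries

### 2.1. Notations

Let $\mathbb F$ be $\mathbb R$ or $\mathbb H$. Its set of units is $\mathcal E=\{1\}$ or $\{1,i,j,k\}$, and $\beta=|\mathcal E|$. In both cases
$$\operatorname{Re}z=\beta^{-1}\sum_{u\in\mathcal E}uz\bar u. \tag{2.1}$$
The cube $\mathcal C\subset\mathbb F$ consists of the scalars whose real components lie in $[-1,1]$.

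For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the largest modulus of an entry. We write $\operatorname{row}S=\{yS\}$, and $P_Y$ for the orthogonal projector onto the column space of $Y$. A Gaussian matrix has independent $N(0,1)$ real components. The constant $C$ is absolute, $C_\theta$ depends only on $\theta$, and both may change between occurrences.

Throughout, $K,T\ge2$, $l\ge K$, and
$$a=T-1,\quad b=K-1,\quad \mu=\min(a,b),\quad \nu=\max(a,b),$$
$$s=l-a-b,\quad q=\max(1,2p),\quad D=\binom{a+b}{a}.$$

The function $\mathcal H(u,v)=(u+v)\log(u+v)-u\log u-v\log v$ is homogeneous of degree one. Stirling's formula gives, for $u,v\ge0$,
$$\mathcal H(u,v)-C\log(u+v+2)\le\log\binom{\lfloor u\rfloor+\lfloor v\rfloor}{\lfloor u\rfloor}\le\mathcal H(u,v). \tag{2.2}$$

### 2.2. Preliminary of CoR-QTURV

Let $\mathcal A\in\mathbb F^{M\times N\times T}$, with $M,N\ge l$, have frontal slices $A_0,\dots,A_a$. For a row vector $x$, put
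$$A(x)=\sum_tx_tA_t,\qquad \tau(x)=\|A(x)-[A(x)]_K\|_F,$$
where $[\cdot]_K$ is a rank-$K$ truncated SVD.

A unitary transform $Q\in\mathbb F^{T\times T}$ preserves the Frobenius norm. The transformed slices are the matrices $A(x)$, where $x$ runs over the rows of $Q$. The truncated TQt-SVD $\mathcal A_K$ has squared error $\sum_x\tau(x)^2$ over these rows.

On each transformed slice $A$, CoR-QTURV compresses between the ranges of $\hat Y=(A^HA)^p\Omega$ and $A\hat Y$, and factors the core exactly. Its output on that slice is therefore
$$\hat A=AP_{(A^HA)^p\Omega}\quad(p\ge1).$$
For $p=0$ we use the usual convention $\hat A=P_{A\Omega}A$. Transforming back gives $\mathcal A_{CoR}$.

**Definition 2.1.** The *loss* $\rho=\rho(\mathcal A,\Omega)\in[0,\infty]$ is the least constant such that
$$\|\mathcal A-\mathcal A_{CoR}\|_F\le\rho\,\|\mathcal A-\mathcal A_K\|_F$$
for every unitary $Q$ over $\mathbb F$. The same $Q$ is used on both sides.

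Here $\mathcal A_{CoR}$ is the full rank-$l$ output. Truncating its core can only increase the error, so the lower bounds also apply after truncation.

## 3. Construction of the hard tensors

A slice is approximated badly if its dominant row space nearly contains a vector $w$ with $w\Omega=0$. We therefore construct $K\times N$ matrices $B(x)$, linear in $x$, whose row spaces form an exponentially fine net.

### 3.1. Encoders

A function of $(x,y)\in\mathbb F^a\times\mathbb F^b$ is *admissible* if it has the form
$$\sum_{i=0}^b\sum_{t=0}^ay_ix_tc_{it},\qquad x_0=y_0=1.$$
A row of $N$ admissible functions can be written as $(1,y)B(1,x)$, where $B(1,x)=\sum_tx_tB_t$ and $B_t\in\mathbb F^{K\times N}$.

**Definition 3.1.** An *encoder* of type $(a,b)$ with $r$ outputs, resolution $R\ge1$ and condition $\kappa\ge1$ is a pair of admissible maps
$$F:\mathbb F^{a+b}\to\mathbb F^{a+b},\qquad h:\mathbb F^{a+b}\to\mathbb F^r,$$
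with coefficients of modulus at most $\kappa$ and the following property. Whenever $\|f\|_\infty\le1$ and $c\in\mathcal C^r$, there is $(x,y)$ with $\|(x,y)\|_\infty\le\kappa$ such that

1. $F(x,y)=f$ and $c-h(x,y)\in R^{-1}\mathcal C^r$;
2. the linear part $F'_x$ of $F(x,\cdot)$ satisfies $\|y'\|_\infty\le\kappa\|F'_x(y')\|_\infty$ for all $y'$.

A *digit* is an encoder with one output.

Digits can be concatenated. Take $n$ copies on disjoint variables, with outputs $h_0,\dots,h_{n-1}$, and use the output $\sum_kR^{-k}h_k$. Solve copy $k$ with target $c_k$, where $c_0=c$ and $c_{k+1}=R(c_k-h_k)\in\mathcal C$. The final error is $R^{-n}c_n$.

Thus $rn$ copies give $r$ outputs, resolution $R^n$ and condition at most $(n+1)\kappa$. Each unused variable is appended as a component of $F$. The case $n=0$, with $h=0$ and resolution one, is allowed.

### 3.2. Two digits

The first digit combines the Viro–Sturmfels method for producing real solutions [11] with enumerative coding [12].

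**Lemma 3.2.** For all $a_0,b_0\ge1$ there is a digit of type $(\beta a_0,\beta b_0)$ with resolution $\frac12\binom{a_0+b_0}{a_0}$ and finite condition.

*Proof.* Put $D_0=\binom{a_0+b_0}{a_0}$ and begin with real variables. For large $\Lambda$, let
$$z_{it}=\Lambda^{it}y_ix_t,\qquad F_k=\sum_{i+t=k}z_{it}-1\quad(1\le k\le a_0+b_0).$$

Fix one of the $D_0$ monotone lattice paths from $(0,0)$ to $(b_0,a_0)$. Let $\zeta_k$ be the value of $z$ at its $k$th vertex. Each step introduces one new variable, so the $\zeta_k$ are coordinates on the positive orthant. Every $z_{it}$ is a power of $\Lambda$ times a Laurent monomial in $\zeta$.

Suppose the path steps from $i-1$ to $i$ at height $t(i)$. At $\zeta=(1,\dots,1)$,
$$z_{it}/z_{i-1,t}=\Lambda^{t-t(i)}.$$
For fixed $t$, these values increase with $i$ until they reach the path, and decrease after leaving it. Hence the power of $\Lambda$ is negative at every vertex off the path.

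As $\Lambda\to\infty$, it follows that $F_k\to\zeta_k-1$ in $C^1$ near $\zeta=(1,\dots,1)$. So $F$ has a nonsingular zero at which $z$ tends to the indicator of the path.

The combinatorial number system numbers the paths $0,\dots,D_0-1$ by $\sum_i\binom{t(i)+i-1}{i}$. Let $i_k$ be the first coordinate of vertex $k$, and put $S_k(i)=\sum_{j\le i}\binom kj$. The number of the path equals
$$\sum_k\big(S_k(i_{k+1})-S_k(i_k)\big),$$
which is a sum of weights of individual vertices. Hence there is an admissible $h$ whose values at the $D_0$ zeros tend to $(2j+1)/D_0-1$, for $0\le j<D_0$. Every point of $[-1,1]$ is within $1/D_0$ of one of these limits.

The zeros stay nonsingular over $\mathbb F$, because the real Jacobian acts separately on each component. Take one copy for each $e\in\mathcal E$, and use the output $\sum_eh_ee$.

Fix $\Lambda$ large, and then multiply $F$ by a large constant. By the inverse function theorem, every $f$ with $\|f\|_\infty\le1$ is attained as near each zero as we wish. The additional error in each output component can thus be kept below $1/D_0$. Nonsingularity gives property 2. ∎

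Over $\mathbb H$, this construction uses only one real component of each variable. The next digit uses all four components of its output variable. Identity (2.1) makes this possible.

**Lemma 3.3.** For every integer $R\ge2$ there are digits of types $(1,w)$ and $(w,\beta)$, with $w\le224R$, resolution $R$ and condition $CR^2$. In the second type, $\beta-1$ of the $y$-variables and their equations can be shared by all copies.

*Proof.* Put $m=4R$. The output is a single variable $\zeta$, with components
$$\xi_e=\beta^{-1}\sum_uu\zeta\bar e\bar u.$$
In the first type, $\zeta$ is an $x$-variable and the work variables below are $y$-variables. In the second type the roles are reversed. There we also add a variable $y_u$, with equation $y_u-u$, for each unit $u\ne1$. These variables implement left multiplication by the units. Their equations involve nothing else, so they can be shared.

For each $e\in\mathcal E$, introduce work variables $t_0,\dots,t_m$. For each $j<m$ and $u\in\mathcal E$, introduce three more to hold the successive partial products of
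$$t_j\cdot u\cdot\zeta\cdot(\bar e\bar u)\qquad\text{or}\qquad u\cdot\zeta\cdot(\bar e\bar u)\cdot t_j.$$
The first type uses the first product, from left to right. The second type uses the second product, from right to left. Each equation "variable minus defining product" is admissible.

Let $\pi_j$ be the average over $u$ of the completed products. Add the equations
$$t_0-1,\qquad t_1-\pi_0,\qquad t_{j+1}-2\pi_j+t_{j-1},$$
and one closing equation $\sum_et_m^{(e)}e$. The system is square. It has $\beta(m+1+3\beta m)\le224R$ work variables.

Prescribe right-hand sides of modulus at most $\phi$. For $\zeta\in\mathcal C$, the equations other than the closing one determine the work variables successively and continuously. As long as $|t_j|\le2$, we have $|\pi_j-\xi_et_j|\le C\phi$.

So the $t_j$ obey the recurrence of the Chebyshev polynomials $\operatorname{ch}_j(\xi_e)$, with an error $C\phi$ at each step. The Chebyshev polynomial of the second kind of degree $j$ is bounded by $j+1$ on $[-1,1]$. Induction therefore gives
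$$|t_j-\operatorname{ch}_j(\xi_e)|\le Cm^2\phi\le1/10 \tag{3.1}$$
when $\phi$ is a sufficiently small multiple of $m^{-2}$.

Given $c\in\mathcal C$, enclose each of its components between consecutive extrema of $\operatorname{ch}_m$. The resulting box has sides at most $\pi/m<1/R$. Component $e$ of the closing residual differs from $\operatorname{ch}_m(\xi_e)$ by less than one. It therefore has opposite signs on the two corresponding faces, and the Poincaré–Miranda theorem gives a zero in the box. Multiplying the system by $1/\phi$ proves property 1.

For property 2 in the first type, the linear part is the same triangular system with $t_0$ in place of $t_0-1$. The estimate (3.1), with zero in place of $\operatorname{ch}_j$, bounds its solution. In the second type, each $y_u$ has its own equation. Also, $\zeta$ is the only $y$-variable in a product equation with $j=0$, where its coefficient has modulus at least $1/2$. ∎

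For $\theta\in(0,1)$ and a sufficiently large $C_\theta$, define
$$\chi=\begin{cases}1,&\mathbb F=\mathbb R\ \text{ or }\ \nu\ge C_\theta\mu,\\ 1/4,&\text{otherwise.}\end{cases} \tag{3.2}$$

**Proposition 3.4.** Let $l>a+b$ and $1\le r\le l$. There are encoders of type $(a,b)$ with $r$ outputs and

1. resolution at least $l^{-C_\theta}D^{(1-\theta)\chi/r}$ and condition at most $l^{C_\theta}$;
2. resolution at least $l^{-C}D^{1/(\beta r)}$ and finite condition.

*Proof.* For part 1, first suppose that $\nu/\mu$ exceeds a large constant depending on $\theta$. Use Lemma 3.3, with $\zeta$ of the scarcer variable type, and take
$$R=\lfloor\nu/(224\mu)\rfloor,\qquad n=\max\big(0,\lfloor(\mu-3)/r\rfloor\big).$$
There are enough variables for $rn$ copies, and $R^n\ge l^{-4}(\nu/(448\mu))^{\mu/r}$. Since $D\le(6\nu/\mu)^\mu$, this is at least $l^{-4}D^{(1-\theta)/r}$.

Otherwise $\nu/\mu$ is bounded in terms of $\theta$. Fix a large integer $m_0=m_0(\theta)$. If $\mu<m_0$, then $D$ is bounded and $n=0$ suffices. If $\mu\ge m_0$, use Lemma 3.2 with
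$$J=\lceil\mu/m_0\rceil,\quad a_0=\lfloor a/J\rfloor,\quad b_0=\lfloor b/J\rfloor,\quad n=\lfloor J/(\beta r)\rfloor.$$
Only finitely many types occur, so the resolution $R$ and the condition of the digit are bounded in terms of $\theta$. We have $\mathcal H(a/J,b/J)\ge m_0\log2$. For large $m_0$, (2.2) then gives $\log R\ge(1-\theta)J^{-1}\log D$. Hence $R^n\ge R^{-1}D^{(1-\theta)/(\beta r)}$.

For part 2, take $J=\beta r$ and $n=1$, and apply (2.2). If $a_0b_0=0$, then (2.2) gives $D^{1/J}\le l^C$, and $n=0$ suffices. ∎

### 3.3. From encoders to tensors

Let $B_0,\dots,B_a\in\mathbb F^{K\times N}$, with $N>K$, and let $\varepsilon>0$. Define the slices
$$A_t=\begin{pmatrix}B_t\\ \varepsilon\,\mathbf e_t\otimes I_N\end{pmatrix}, \tag{3.3}$$
where $\mathbf e_0,\dots,\mathbf e_a$ are the coordinate columns of $\mathbb R^T$.

**Lemma 3.5.** Let $x$ and $w$ be unit rows with $w\Omega=0$ and $\|w-yB(x)\|\le\delta$.

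1. If $p=0$, then $\rho\ge(NT)^{-1/2}(\varepsilon\|y\|+\delta)^{-1}$.
2. For any $p$, suppose that the $K$ singular values of $B(x)$ lie in $[1/\kappa,\kappa]$ and that $\varepsilon\ge2\kappa\delta^{1/q}$. Then $\rho\ge(2NT)^{-1/2}(\kappa\varepsilon)^{-1}$.

*Proof.* For every unit $x$,
$$G=A(x)^HA(x)=B(x)^HB(x)+\varepsilon^2I.$$
Thus $\|\mathcal A-\mathcal A_K\|_F\le\varepsilon\sqrt{NT}$ under every unitary transform. Choose a transform that has the given $x$ as a row, and write $A=A(x)$.

If $p=0$, the row $wG^{-1}A^H$ annihilates $A\Omega$. If $p\ge1$, the column $G^{-p}w^H$ is orthogonal to $G^p\Omega$. Testing the residual on the respective vector gives
$$\|A-\hat A\|_2^2\ge\frac{wG^{1-q}w^H}{wG^{-q}w^H}. \tag{3.4}$$
Part 1 follows from $\|wG^{-1/2}\|\le\|y\|+\delta/\varepsilon$.

The right side of (3.4) is a weighted mean of the eigenvalues of $G$. If $\varepsilon>\kappa$, it is at least $\kappa^{-2}$. Otherwise $\delta\le1/2$. The eigenvalue $\varepsilon^2$ then has weight at most $\delta^2\varepsilon^{-2q}\le(4\kappa^2)^{-q}$. The other eigenvalues are at least $\kappa^{-2}$, and their total weight is at least $\frac34(2\kappa^2)^{-q}$. So the mean is at least $1/(2\kappa^2)$, which proves part 2. ∎

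## 4. Theoretical analysis

### 4.1. Lower bounds

**Theorem 4.1.** Let $K,T\ge2$, $l\ge K$, $p\ge0$ and $N>\max(l,a+b)$. Let $\Omega\in\mathbb F^{N\times l}$ have any distribution. In each case below there is a tensor with $T$ slices and $N$ columns for which the inequality holds with probability at least $0.9$.

1. If $s\le0$ and $L$ is any number, then $\rho\ge L$.
2. If $s\ge1$ and $\theta\in(0,1)$, then, with $\chi$ as in (3.2),
$$\rho\ge l^{-C_\theta}D^{(1-\theta)\chi/(qs)}.$$
3. If $s\ge1$ and $p=0$, then $\rho\ge l^{-C}D^{1/(\beta s)}$.

Moreover, let $p=0$ and replace $s$ by $s+1$ in the exponents of parts 2 and 3. Then each bound holds on one tensor for every $\Omega$.

*Proof.* Zero columns can be appended to the slices, so assume $N=\max(l,a+b)+1$. Choose a unit row $w$ with $w\Omega=0$.

Multiplying all slices on the right by an independent Haar unitary $U$ replaces $\Omega$ by $U\Omega$ and $w$ by $wU^H$. It therefore suffices to treat a uniformly distributed $w$. Fubini's theorem then supplies a fixed $U$.

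Put $r=\max(s,0)$ and $\gamma=1/(20N)$. Take an encoder $(F,h)$ with $r$ outputs, resolution $R$ and condition $\kappa$. If $r=0$, take $F(x,y)=(x,y)$ and $R=\kappa=1$. Define the $B_t$ by
$$(1,y)B(1,x)=\big(F(x,y),\,h(x,y),\,\gamma\big),$$
and form the tensor (3.3).

The density of $\operatorname{Re}w_N$ is at most $\sqrt{\beta N/(2\pi)}$. Hence $|w_N|\ge\gamma$ with probability at least $0.9$. On this event, the row $\gamma w_N^{-1}w$ has entries of modulus at most one and last entry $\gamma$. Definition 3.1 gives $(x,y)$ such that
$$\big\|w-\gamma^{-1}w_N(1,y)B(1,x)\big\|\le\delta:=\frac{2\sqrt r}{\gamma R}.$$

The singular values of $B(1,x)$ lie between $(\kappa N)^{-C}$ and $(\kappa N)^C$. The upper bound follows from the size of the entries. For the lower bound, consider $(y_0,y')B(1,x)$. Its last entry $y_0\gamma$ controls $y_0$. Its first block $y_0F(x,0)+F'_x(y')$ then controls $y'$, by property 2. Bounds of the same form hold after $(1,x)$ is normalized.

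Now apply Lemma 3.5.

- For part 1, $\delta=0$, so $\varepsilon$ can be arbitrarily small.
- For part 2, use the first encoder of Proposition 3.4 and $\varepsilon=2(\kappa N)^C\delta^{1/q}$.
- For part 3, use the second encoder and Lemma 3.5(1). The coefficient row is bounded independently of $w$, so a sufficiently small fixed $\varepsilon$ works.

For the last assertion, take $r=s+1$ and omit the coordinate $\gamma$. Again $N=l+1$. Now every unit $w$ is within $2\sqrt r/R$ of a value of $(F,h)$, with bounded $(x,y)$. Lemma 3.5(1) applies to every $\Omega$. ∎

**Remark.** Part 1 is only a dimension count. Parts 2 and 3 show that the loss stays exponential well after that obstruction disappears. The bad transform depends on $\Omega$, so there is no conflict with bounds for a fixed transform.

### 4.2. The upper bound

Two propositions are needed. The events below are semialgebraic, and hence measurable.

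**Proposition 4.2.** Let $S(x),S'(x)\in\mathbb F^{k\times N}$ be polynomial in $x\in\mathbb R^d$, of degrees at most $1$ and $q$. Let $[\omega,\Omega]\in\mathbb F^{N\times(l+1)}$ be Gaussian. Suppose that
$$n=\beta(l+1)>m=d+\beta k,\qquad 0<\delta\le\varepsilon_0:=(48qn^4)^{-1}.$$
The probability that there exist $x$, $z\in\operatorname{row}S(x)$ and $z'\in\operatorname{row}S'(x)$ with
$$\|z\Omega\|<\varepsilon_0|z\omega|,\qquad\|z'\Omega\|<\delta|z'\omega|$$
is at most $4\binom md(2n^2\delta)^{n-m}$.

The proof is in Appendix A. A degree count for $S'$ alone would contain a factor $q^d$. The weak extra condition on $S$ removes this factor, which is what makes the dependence on $p$ sharp.

**Proposition 4.3.** Let $s\ge1$ and let $\Omega$ be Gaussian. There is a random variable $W\ge1$ with $\mathbb EW\le l^C$ such that
$$\|(A(x)-[A(x)]_K)\Omega\|_F^2\le W\tau(x)^2\quad\text{for all }x.$$

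The proof is in Appendix B.

**Theorem 4.4.** Let $K,T\ge2$, $s\ge1$ and $0<\eta<1$. For every tensor with $T$ slices, a Gaussian $\Omega$ satisfies, with probability at least $1-\eta$,
$$\|A(x)-\hat A(x)\|_F\le q\,l^C\eta^{-2}D^{1/(qs)}\,\tau(x)\quad\text{for all }x\in\mathbb F^T.$$
In particular, $\rho\le q\,l^C\eta^{-2}D^{1/(qs)}$.

*Proof.* Splitting $A$ into $[A]_K$ and its tail gives
$$\|A-\hat A\|_F\le\tau+\sqrt K\,\|A-\hat A\|_2.$$
So it suffices to bound the spectral error. Put $W_0=2\mathbb EW/\eta$. Call $\Omega$ *bad* if $W\le W_0$ and $\|A(x)-\hat A(x)\|_2>L\tau(x)$ for some $x$, where $L\ge1$ is chosen below.

Fix a bad $\Omega$ and such an $x$. Left scalar multiplication of $x$ preserves the inequality, so we may assume that some $x_t=1$. Write $A=A(x)$ and $\tau=\tau(x)$. Let $X=A$ if $p=0$, and $X=(A^HA)^p$ otherwise.

*Step 1: a missed direction.* There is a unit row $w$ with
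$$w\Omega=0,\qquad w=yA=uX,\qquad\|y\|\tau\le L^{-1},\qquad\|u\|\tau^q\le L^{-q}. \tag{4.1}$$
For $p=0$, take a leading left singular vector $y$ of the residual and normalize $yA$.

For $p\ge1$, take a unit row $u$ with $uX\Omega=0$ and $\|Au^H\|>L\tau$. The moments $m_j=u(A^HA)^ju^H$ are log-convex, so $m_{j+1}/m_j>(L\tau)^2$. Put $w=uX$ and $y=u(A^HA)^{p-1}A^H$. Then $\|w\|^2=m_q$ and $\|y\|^2=m_{q-1}$. Rescaling gives (4.1).

*Step 2: reduction to $K$ rows.* Let $U$ contain $K$ leading left singular vectors of $X$, and put $E=X-UU^HX$. By Proposition 4.3,
$$\|E\|_F\le\tau^q,\qquad\|E\Omega\|_F\le\sqrt{W_0}\,\tau^q.$$
Draw an independent Gaussian $G'$ with $K$ rows. Put $v=uU(G'U)^{-1}$ and $z'=vG'X$. Then
$$z'-w=(vG'-u)E.$$

By unitary invariance, $\|v\|$ is distributed as $\|uU\|/|g|$ for a Gaussian scalar $g$. The matrices $G'U$ and $G'E$ are independent. Given $v$, the mean of $\|vG'E\|^2$ is therefore $\beta\|v\|^2\|E\|_F^2$, and likewise with $E\Omega$ in place of $E$. By Markov's inequality, with probability at least $3/4$,
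$$\|z'-w\|\le C_0L^{-q},\qquad\|z'\Omega\|\le C_0\sqrt{W_0}\,L^{-q},$$
where $C_0$ is absolute.

The same argument applies to $A$ with another Gaussian matrix $G$. It gives $z\in\operatorname{row}(GA)$ satisfying these bounds with $L^{-1}$ in place of $L^{-q}$.

Suppose $L\ge2C_0$. Then $\|z\|,\|z'\|\ge1/2$. For an independent Gaussian column $\omega$, both $|z\omega|$ and $|z'\omega|$ exceed $1/10$ with probability at least $1/2$. All the requirements of this step thus hold with probability at least $1/4$.

*Step 3: the probability of a bad sketch.* Apply Proposition 4.2 conditionally on $G$ and $G'$, in each of the $T$ charts $x_t=1$, with
$$S=GA(x),\quad S'=G'X(x),\quad d=\beta a,\quad k=K,\quad\delta=10C_0\sqrt{W_0}\,L^{-q}.$$
Here $n-m=\beta s$. If $L\ge10C_0\sqrt{W_0}/\varepsilon_0$, Fubini's theorem gives
$$\mathbb P(\Omega\text{ is bad})\le16T\binom{\beta(a+K)}{\beta a}(2n^2\delta)^{\beta s}.$$

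By (2.2), the binomial coefficient is at most $(l^CD)^\beta$. The choice $L=q\,l^C\eta^{-2}D^{1/(qs)}$, with $C$ large, meets the conditions on $L$ and makes this probability at most $\eta/2$. Finally, $\mathbb P(W>W_0)\le\eta/2$. ∎

Let $\rho^*$ be the supremum of the median of $\rho$ under Gaussian sampling, over all tensors with $T$ slices. Theorems 4.1 and 4.4 give the following, on letting $\theta\to0$.

**Corollary 4.5.** Fix $p$, and let $K,T\ge2$ and $s\ge1$ vary so that $\log D/(s\log l)\to\infty$. Then
$$\log\rho^*=(1+o(1))\,\frac{\log D}{qs}$$
for real tensors. The same holds for quaternion tensors if $K/T\to0$ or $\infty$. For quaternion tensors in general, the ratio $qs\log\rho^*/\log D$ lies between $1/4-o(1)$ and $1+o(1)$.

## 5. Examples

The following are consequences of the theorems, with $p$ fixed.

**Example 5.1.** Take real tensors with $T=K$ and $l=2K-1$. For $p=0,1,2$, the worst-case losses are respectively
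$$4^KK^{O(1)},\qquad 2^{(1+o(1))K},\qquad 2^{(1/2+o(1))K}.$$
No fixed number of power iterations removes the exponential growth.

**Example 5.2.** Take quaternion tensors with $T=K^2$ and $l=K+T-1$. Then $\rho^*=K^{(1+o(1))K/q}$, as for real tensors.

**Example 5.3.** Over either field, and for $s\ge1$, the loss $\rho^*$ is polynomially bounded in $l$ exactly when $\log D=O(s\log l)$. For $T=K$, the number of columns needed beyond the threshold is therefore of order $K/\log K$.

## 6. Conclusion

The error guarantee of CoR-QTURV can be made uniform over all unitary transforms only when $l\ge K+T-1$. Just above this threshold, the worst-case loss is governed by $D^{1/(qs)}$, and no other data-independent distribution avoids the lower bound.

The exponent is exact for real tensors and for quaternion tensors with unbalanced $K$ and $T$. For quaternion tensors with comparable $K$ and $T$, a factor of four in the exponent remains open. The hard tensors and transforms are adversarial. Whether a particular method of learning the transform meets this loss on color videos is not addressed here.

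## Appendix A. Proof of Proposition 4.2

Bounding the volume of a tube by algebraic counts is a classical method [13, 14]. We need a version with two scales and no extraneous exponential factor.

We use the multihomogeneous Bézout theorem [15]. Suppose a square polynomial system has groups of $n_1,n_2,n_3$ variables, and equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of nonsingular solutions is at most the coefficient of $X_1^{n_1}X_2^{n_2}X_3^{n_3}$ in $\prod_i\sum_jd_{ij}X_j$.

**Lemma A.1.** Let $S(x),S'(x)\in\mathbb R^{k\times n}$ be polynomial in $x\in\mathbb R^d$, of degrees at most $1$ and $q$. Let $m=d+k<n$ and $0<\delta\le\varepsilon:=(24qn^3)^{-1}$. For a Gaussian row $g$,
$$\mathbb P\big\{\exists x:\ \operatorname{dist}(g,\operatorname{row}S(x))<\varepsilon,\ \operatorname{dist}(g,\operatorname{row}S'(x))<\delta\big\}\le3\binom md(n\delta)^{n-m}.$$

*Proof.* The strict inequalities persist under small changes of $x$, $S$ and $S'$. By Fatou's lemma we may assume that $\Delta=\det(S'S^\top)$ is not identically zero. We may also restrict to $\Delta(x)\ne0$.

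For $v=(x,y)\in\mathbb R^d\times\mathbb R^k$, put
$$f=yS,\qquad F=ySS^\top(S'S^\top)^{-1}S',\qquad\varphi=F-f.$$
As $y$ varies, $F$ runs through $\operatorname{row}S'$, and $f$ is its orthogonal projection onto $\operatorname{row}S$. On the event in question, some $v$ therefore satisfies $\|F-g\|_\infty\le\delta$ and $\|\varphi\|<2\varepsilon$.

*Selecting a point.* For $\gamma\in\{1,\frac12,\frac13,\dots\}$ and a point $v_0$ chosen below, let
$$\Phi(v)=\|\varphi(v)\|^2+\gamma\big(\Delta(x)^{-2}+\|v-v_0\|^2\big).$$
By monotone convergence, it suffices to bound, for each $\gamma$, the probability that $\Phi<4\varepsilon^2$ somewhere on $\{\|F-g\|_\infty\le\delta\}$. The function $\Phi$ is proper on $\{\Delta\ne0\}$, so it then attains its minimum on this set.

Let $J$ be the set of active constraints at a minimizer, with $r=|J|$. Thus $F_J=g_J+\delta\sigma$ for a sign vector $\sigma$. By Sard's theorem, $g_J+\delta\sigma$ is almost surely a regular value of $F_J$. Hence $r\le m$, and there are multipliers with
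$$\nabla\Phi+\sum_{j\in J}\lambda_j\nabla F_j=0,\qquad\sigma_j\lambda_j\ge0. \tag{A.1}$$

The point $v_0$ enters the equation in (A.1) as an additive constant. By Sard's theorem, choose it so that for every $J$ and $\gamma$ this equation defines a regular level set $Z_J$ of dimension $r$ in $(v,\lambda)$.

The part of $Z_J$ with $\lambda_j=0$ is a copy of $Z_{J\setminus\{j\}}$, so its image under $F_J$ is null. Thus, almost surely, all the $\lambda_j$ are nonzero and $\sigma=\operatorname{sgn}\lambda$.

*Counting the candidates.* The inactive coordinates of $g$ are independent of $g_J$. Each lies within $\delta$ of a given number with probability at most $\delta$. Let $\phi$ be the standard normal density. By the area formula, the contribution of $J$ is at most
$$\delta^{n-r}\int_{Z_J\cap\{\|\varphi\|<2\varepsilon\}}\prod_{j\in J}\phi(F_j-\delta\operatorname{sgn}\lambda_j)\,\Big|\bigwedge_{j\in J}dF_j\Big|. \tag{A.2}$$

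Each density factor is at most $\psi(f_j)$, where $\psi(t)=\max_{|t'-t|\le3\varepsilon}\phi(t')$. We have $\psi\le1/2$ and $\int\psi\le1+3\varepsilon$.

Expand $dF_j=df_j+d\varphi_j$. Consider the term that uses $d\varphi_j$ exactly for $j\in I\subset J$, and apply the area formula to $(f_{J\setminus I},\varphi_I)$. The corresponding integral is at most
$$(2\varepsilon)^{|I|}(1+3\varepsilon)^{r-|I|}$$
times the largest number of preimages of a regular value.

These preimages are nonsingular solutions of a square system in $(x,y,\lambda)$. Both $\Delta$ and $\Delta F$ have degree at most $2qn$. Clear denominators, using $\Delta^3$ in (A.1). The equations (A.1) and $\varphi_j=\text{const}$ then have degree at most $B=8qn$ in $v$. Only (A.1) involves $\lambda$, with degree one. The equations $f_j=\text{const}$ have degree one in each of $x$ and $y$.

The number of preimages is thus at most the coefficient of $X^dY^kZ^r$ in
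$$(BX+BY+Z)^m(BX+BY)^{|I|}(X+Y)^{r-|I|}.$$
This coefficient is $\binom mr\binom mdB^{m-r+|I|}$.

Sum (A.2) over $I$ and $J$, using $\binom nr\le n^{n-r}$. The total is at most
$$\binom md\sum_{r=0}^m\binom mr(n\delta)^{n-r}B^{m-r}(1+3\varepsilon+2B\varepsilon)^r=\binom md(n\delta)^{n-m}(1+3\varepsilon+2B\varepsilon+Bn\delta)^m.$$
The last factor is at most $(1+3Bn\varepsilon)^m=(1+1/n)^m<3$. ∎

*Proof of Proposition 4.2.* Let $g\in\mathbb F^{1\times(l+1)}$ be an independent Gaussian row. Choose a unitary $V=V(g)$ with $gV=(\|g\|,0,\dots,0)$. Then $\Gamma=[\omega,\Omega]V^H$ is Gaussian and independent of $g$. Whenever $z\omega\ne0$,
$$\big\|\,\|g\|(z\omega)^{-1}z\Gamma-g\,\big\|=\|g\|\,\frac{\|z\Omega\|}{|z\omega|}.$$

Independently of $[\omega,\Omega]$, we have $\|g\|\le2\sqrt n$ with probability at least $3/4$. If this holds together with the event of the proposition, then $g$ is within $\varepsilon$ of $\operatorname{row}(S\Gamma)$ and within $2\sqrt n\,\delta$ of $\operatorname{row}(S'\Gamma)$. Condition on $\Gamma$ and apply Lemma A.1 to the real representations, which have size $\beta k\times n$. ∎

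## Appendix B. Proof of Proposition 4.3

First let $S(x)$ be a real $k\times N$ matrix, affine in $x\in\mathbb R^d$, with $m=d+k\ge3$. For a Gaussian column $\omega$, put
$$Z=\sup_x\|P_{S(x)^\top}\omega\|.$$
If $Z>t$, some unit $z\in\operatorname{row}S(x)$ has $|z\omega|>t$. Take $n=2m$. An independent Gaussian $\Omega'$ with $n-1$ columns has $\|z\Omega'\|\le2\sqrt n$ with probability at least $3/4$. Proposition 4.2, with $S'=S$ and $q=1$, gives
$$\mathbb P(Z>t)\le6\,(8n^{5/2}/t)^m\qquad(t\ge96n^5).$$
Integrating gives
$$\mathbb EZ^2\le m^C. \tag{B.1}$$

Next we compare the tail with an expected random projection. Related comparisons appear in [16]. Let $\tilde A(x)$ be the real representation of $A(x)$. Its singular values $\sigma_i$ are those of $A(x)$, each repeated $\beta$ times. Let $G$ be a real Gaussian matrix with $\beta K+3$ rows, and let $P_x$ project onto the row space of $G\tilde A(x)$.

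In a right singular basis, $G\tilde A(x)$ has columns $\sigma_ig_i$, with independent Gaussian $g_i$. By sign symmetry, $\mathbb E_GP_x$ is diagonal in this basis.

Fix $i>\beta K$ with $\sigma_i>0$. Let $y$ be the shortest row with $yg_i=1$ and $yg_j=0$ for all $j\le\beta K$. Then $\|y\|^{-2}$ is chi-squared with three degrees of freedom, so $\mathbb E\|y\|^2=1$. Testing on $yG\tilde A(x)$ and applying Jensen's inequality gives
$$\mathbb E_G(P_x)_{ii}\ge\mathbb E\,\frac{\sigma_i^2}{\sigma_i^2+\sum_{j>\beta K,\,j\ne i}\sigma_j^2(yg_j)^2}\ge\frac{\sigma_i^2}{\sigma_i^2+\beta\tau(x)^2}\ge\frac{\sigma_i^2}{5\tau(x)^2}.$$

Regard each column $\omega_j$ of $\Omega$ as a real Gaussian vector. For all $x$,
$$\|(A(x)-[A(x)]_K)\omega_j\|^2\le5\tau(x)^2\,\mathbb E_G\sup_{x'}\|P_{x'}\omega_j\|^2.$$
Take $W=1+5\sum_j\mathbb E_G\sup_{x'}\|P_{x'}\omega_j\|^2$. Since $K+T\le l+1$, inequality (B.1) with $m=\beta(K+T)+3$ gives $\mathbb EW\le l^C$. ∎
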